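# Worst-Case Capacities of Multi-View Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-view channel delivers $d$ independent noisy copies of each input symbol. We ask how small its capacity $C^{(d)}$ can be if only the capacity $C$ of the underlying discrete memoryless channel (DMC) is known. The alphabets are finite but of any size, and no symmetry is assumed. If $e^C$ is an integer, extra views may be useless. Otherwise, let $k=\lceil e^C\rceil$, and let $W^\star$ be the channel of capacity $C$ made of one binary symmetric channel and $k-2$ noiseless symbols. We prove that $W^\star$ minimizes $C^{(d)}$ for every even $d\ge d_0(C)$, and that it fails to do so for every odd $d\ge d_0(C)$. For both parities, we find the asymptotics of the worst-case gap $k-e^{C^{(d)}}$, including the leading constant. We also prove two bounds with absolute constants, valid for all $d\geq2$. One shows that $e^{C^{(d)}}$ is at least $k$ minus an exponentially small term with the best possible exponent. The other determines the smallest possible gain $e^{C^{(d)}}-e^C$ up to a constant factor.

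## I. Introduction

Suppose that a receiver reads each transmitted symbol $d$ times, through independent copies of a DMC $W$. This happens, for example, when a stored DNA molecule is sequenced repeatedly. The extra reads cannot lower the capacity. We ask how much they are guaranteed to raise it.

For a fixed channel and input distribution, Rameshwar and Weinberger [1, Thm. III.1] showed that
$$I(X;Y^d)=\mathsf H(X)-\exp\big(-d\rho+\Theta(\log d|\mathcal X|)\big),$$
where $\rho$ is the least Chernoff information between two rows of $W$. The same exponent appears in the work of Levenshtein [2] and of Kanaya and Han [3]. This formula gives no guarantee in terms of the single-view capacity $C$. At any given capacity, $\rho$ can be arbitrarily small and $|\mathcal X|$ arbitrarily large.

Guarantees in terms of $C$ are known for binary-input memoryless symmetric (BIMS) channels. By the information combining bounds of Land et al. [4] and of Sutskover, Shamai and Ziv [5], the binary symmetric channel (BSC) has the least $d$-view capacity among BIMS channels of a given capacity, for every $d$. Similarly, [1] uses [6] to identify the extreme values of $\rho$ in this class. Symmetry matters in such problems. For two different channels with a common uniform input, Dikshtein, Ordentlich and Shamai [7] found that Z-channels can give a larger $I(Y_1;Y_2)$ than BSCs carrying the same information. More recently, Gorle and Weissman [8] studied DMCs observed a Poisson number of times. We know of no earlier determination of the worst multi-view capacity over general DMCs.

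In this paper, we minimize over all DMCs of capacity $C$. We show that repeated views round $e^C$ up to the next integer, and that nothing more can be guaranteed. For non-integer $e^C$ and all sufficiently large even $d$, we find the minimum exactly. For sufficiently large odd $d$, a slightly asymmetric channel is worse than the symmetric candidate. Thus the theorem of [4], [5] is false without symmetry, even for identical views of a channel with two inputs and two outputs. We also give bounds for every $d$, with constants that depend on neither the alphabets nor the capacity.

The proofs build on three existing ideas. The first is the double Markovity lemma [9], which describes the case $I(X;Y_2|Y_1)=0$. Related approximate notions are studied in [10], [11], and we prove the quantitative form that we need. The second is the spectral formula for the Jensen–Shannon divergence [12]. The third is the extremality of the BSC at a given Bhattacharyya parameter [6], which also appears as a statement about measuring two pure quantum states [13].

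Section II fixes notation, and Section III states the results. Section IV treats binary inputs and outlines the general argument. Section V constructs the asymmetric example. Section VI contains the remaining proofs, and Section VII lists open questions.

## II. Notation Conventions

Logarithms are natural, alphabets are finite, and $h_b$ is the binary entropy function. The rows of a DMC $W$ are $W_x$, and the rows of its $d$-view version are the products $W_x^d$. We write
$$N_d=N_d(W):=\exp C^{(d)},$$
and $N_d(S)$ for the same quantity when inputs are restricted to a set $S$. We put
$$Z_{xx'}:=\sum_y\sqrt{W_x(y)W_{x'}(y)},\qquad \|S\|^2:=\sum_{x,x'\in S,\ x\ne x'}Z_{xx'}^2 .$$
The total variation distance $\mathrm{TV}$ between two rows satisfies $1-\mathrm{TV}\le Z_{xx'}\le\sqrt{1-\mathrm{TV}^2}$. Unless stated otherwise, $c$ and $K$ are positive absolute constants that may change from line to line.

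**Weights.** For nonnegative measures on the output alphabet, let
$$\mathcal H(\mu_1,\dots,\mu_m):=\sum_{i,y}\mu_i(y)\log\frac{\sum_j\mu_j(y)}{\mu_i(y)} .$$
This unnormalized conditional entropy is homogeneous of degree one and nondecreasing in each argument. It is at most $\sum_{i<j}\mathcal H(\mu_i,\mu_j)$, because $\log(1+\sum r_j)\le\sum\log(1+r_j)$. It also obeys the grouping rule: if the arguments are split into groups, it equals its value on the group sums plus the sum of its values within the groups.

For weights $u_x\ge0$ with sum $|u|$, set
$$\Phi_d(u):=\sum_xu_x(1-\log u_x)-\mathcal H\big((u_xW_x^d)_x\big)=|u|\big(1-\log|u|+I(X;Y^d)\big),$$
where $X\sim u/|u|$. Optimizing over $|u|$ gives
$$N_d=\max_u\Phi_d(u).\tag{1}$$
The optimal weights are $N_d$ times a capacity-achieving distribution $P$. The usual optimality condition states that $D(W_x^d\|P_{Y^d})=C^{(d)}$ on the support of $P$. It can be rewritten as $\log u_x=\mathbb E[\log P(x|Y^d)\mid X=x]$, so optimal weights are at most $1$.

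Note that $t(1-\log t)\le1$ for all $t\geq0$. By grouping, $N_d(S\cup S')\le N_d(S)+N_d(S')$, with equality if $S$ and $S'$ use disjoint outputs.

**Standard facts.** Mellin inversion of $\int_0^\infty\log(1+x)x^{-s-1}dx=\pi/(s\sin\pi s)$ on the line $\operatorname{Re}s=1/2$ gives the spectral formula (see [12])
$$\mathcal H(P,Q)=\int_{\mathbb R}\sum_y\sqrt{P(y)Q(y)}\Big(\frac{P(y)}{Q(y)}\Big)^{i\omega}\kappa(\omega)\,d\omega,\qquad \kappa(\omega):=\frac{2}{(1+4\omega^2)\cosh\pi\omega}.\tag{2}$$
Since $\int\kappa=2\log2$, we have $\mathcal H(W_x^d,W_{x'}^d)\le2Z_{xx'}^d$. Unit weights in (1) then give
$$N_d(S)\ge|S|-\sum_{x,x'\in S,\ x\ne x'}Z_{xx'}^d.\tag{3}$$

We use the strong data processing inequality of [14, Eq. (2)]. For every Markov chain $U-X-Y$,
$$I(U;Y)\le\big(1-\min_{x,x'}Z_{xx'}^2\big)I(U;X),\tag{4}$$
where the minimum is over the support of $X$.

Finally, if $X$ achieves the single-view capacity, then
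$$N_1\,I(X;Y^d|Y_1)\le N_1\log(N_d/N_1)\le N_d-N_1.\tag{5}$$

**The BSC.** Define $\psi$ on $[0,1]$ by $\psi\big(2\sqrt{q(1-q)}\big)=h_b(q)$. With $r=\sqrt{1-z^2}$,
$$\psi'(z)=\frac{z\operatorname{artanh}r}{r}\in[z,1],\qquad\psi''(z)=\frac{\operatorname{artanh}r-r}{r^3}\ge\frac13 .$$
Let $\zeta:[0,1]\to[0,1]$ be the inverse of $g(z):=2-2e^{-\psi(z)}$, and put $\zeta(t)=1$ for $t>1$. Thus $\zeta(t)$ is the Bhattacharyya parameter of the BSC with $N_1=2-t$.

We have $zg'(z)\ge\psi(z)\ge g(z)/2$, as well as $g'(z)\ge z$ and $g(z)\le Kz^2\log(e/z)$. Hence, for $\lambda\ge1$ and $0<t\le1$,
$$\zeta(\lambda t)\le\lambda^2\zeta(t),\qquad c\sqrt{t/\log(e/t)}\le\zeta(t)\le\sqrt{2t}.\tag{6}$$

## III. Main Results for DMCs

Our object of study is
$$\underline N_d(C):=\inf\{N_d(W):\ W\text{ is a DMC of capacity }C\}.$$
If $e^C$ is an integer, a noiseless channel shows that $\underline N_d(C)=e^C$ for all $d$. From now on, $C>0$ and $e^C$ is not an integer. Write
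$$k:=\lceil e^C\rceil,\qquad\gamma:=k-e^C,\qquad\theta:=1-\gamma .$$
Define $p\in(0,1/2)$ by $2e^{-h_b(p)}=2-\gamma$, and put
$$Z:=2\sqrt{p(1-p)}=\zeta(\gamma),\qquad a:=\log\frac{1-p}{p}.$$

Let $W^\star$ be the direct sum of $\mathrm{BSC}(p)$ and a noiseless channel on $k-2$ symbols. Its capacity is $C$, and
$$N_d(W^\star)=k-2+\exp C(\mathsf{Bin}_d(p)),$$
where $C(\mathsf{Bin}_d(p))$ is the capacity of the $d$-view BSC, given explicitly in [15]. The main result is the following.

**Theorem III.1.** *For every $C>0$ with $e^C\notin\mathbb N$, there is $d_0(C)$ such that the following hold.*

1. *For every even $d\ge d_0(C)$, we have $\underline N_d(C)=N_d(W^\star)$.*
2. *For every odd $d\ge d_0(C)$, we have $\underline N_d(C)<N_d(W^\star)$.*
3. *As $d\to\infty$ through all integers, with $C$ fixed,*
$$k-\underline N_d(C)=(\Lambda+o(1))\frac{Z^d}{\sqrt d},\qquad\Lambda:=\frac{\sqrt{2\pi}}{a}\sum_{j\in\mathbb Z}\kappa\Big(\frac{j\pi}{a}\Big).$$

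In particular, every DMC with the same capacity as $\mathrm{BSC}(p)$ satisfies $C^{(d)}\ge C(\mathsf{Bin}_d(p))$ for even $d\ge d_0(C)$. For these $d$, the Poisson approximation lower bound of [1, Thm. III.3] therefore holds for all such DMCs.

The next two theorems need no threshold depending on $C$.

**Theorem III.2.** *There is an absolute constant $K$ such that every DMC of capacity $C$, with $e^C\notin\mathbb N$, satisfies*
$$e^{C^{(d)}}\ge\lceil e^C\rceil-KZ^d\qquad\text{for all }d\ge1 .$$

This is a counterpart of [1, Thm. III.1] that involves neither the alphabets nor the rows of the channel. The channel $W^\star$ shows that, for every such $C$, the level $\lceil e^C\rceil$ cannot be raised and the base $Z$ cannot be lowered.

**Theorem III.3.** *There is an absolute constant $c>0$ such that, for all $C>0$ with $e^C\notin\mathbb N$ and all $d\ge2$,*
$$c\min\{d\theta,\gamma\}\le\underline N_d(C)-e^C\le2\min\{d\theta,\gamma\}.$$
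*Moreover, every DMC satisfies $e^{C^{(2)}}-e^{C}\ge10^{-3}\operatorname{dist}(e^C,\mathbb Z)$.*

The opposite extreme is simple. We always have $C^{(d)}\le dC$, and erasure channels on large alphabets approach this bound.

## IV. Proof Sketch of Main Results

We first prove in full the estimates needed for binary inputs. We then describe how general channels reduce to this case.

### A. Binary-Input Channels

Let $V$ have rows $V_1,V_2$ and Bhattacharyya parameter $Z_V$. Let $(\pi_1,\pi_2)$ be a capacity-achieving input distribution, and put
$$s:=2\sqrt{\pi_1\pi_2},\qquad U:=2\sqrt{P(1|Y)P(2|Y)}.$$
Then $\mathbb EU=sZ_V$.

**Lemma IV.1.** *If $N_1(V)=2-t$, then*
$$\zeta(t)-Z_V\ge(1-Z_V)(1-s)\log2+\tfrac16\operatorname{Var}U\ \ge0 .$$

*Proof.* The capacity of $V$ equals both $\psi(1)-\psi(\zeta(t))$ and $\psi(s)-\mathbb E\psi(U)$. Since $\psi''\ge1/3$,
$$\psi(\zeta(t))\ge\psi(1)-\psi(s)+\psi(sZ_V)+\tfrac16\operatorname{Var}U .$$
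Convexity gives
$$\psi(Z_V)-\psi(sZ_V)=\int_s^1Z_V\psi'(rZ_V)\,dr\le Z_V\big(\psi(1)-\psi(s)\big),$$
and also $\psi(1)-\psi(s)\ge(1-s)\log2$. So $\psi(\zeta(t))-\psi(Z_V)$ is at least the claimed bound. The lemma follows because $\psi$ is strictly increasing and $\psi'\le1$. ∎

Let $\ell(z):=2\operatorname{arcosh}(1/z)$, so that $\ell(Z)=a$. Define
$$J_d(b):=\int|\cos b\omega|^d\kappa(\omega)\,d\omega,\qquad\Gamma_d(t):=\zeta(t)^d\,J_d\big(\ell(\zeta(t))\big).$$
By (2), the two rows of the $d$-view $\mathrm{BSC}(p)$ satisfy
$$\mathcal H(V_1^d,V_2^d)=Z^d\int\cos^d(a\omega)\,\kappa(\omega)\,d\omega.\tag{7}$$
This equals $\Gamma_d(\gamma)$ when $d$ is even.

Splitting the integral into periods gives
$$J_d(b)=\int_{-\pi/2}^{\pi/2}\cos^d(x)\,\Omega(x,b)\,dx,\qquad \Omega(x,b):=\frac1b\sum_{j\in\mathbb Z}\kappa\Big(\frac{x+j\pi}{b}\Big).$$
The function $\Omega$ is smooth and positive. Hence, uniformly on compact sets of $b>0$ and of $t\in(0,1)$,
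$$J_d(b)\sim\sqrt{2\pi/d}\;\Omega(0,b),\qquad(\log\Gamma_d)'(t)=d\,\frac{\zeta'(t)}{\zeta(t)}+O(1).\tag{8}$$
In particular, $\Gamma_d(\gamma)\sim\Lambda Z^d/\sqrt d$.

**Lemma IV.2.** *Fix a compact interval in $(0,1)$. There is $d_1$ such that, for all $d\ge d_1$ and all binary-input $V$ with $t:=2-N_1(V)$ in this interval,*
$$\mathcal H(V_1^d,V_2^d)\le\Gamma_d(t).$$

*Proof.* Constants in this proof may depend on the interval. Put $z=\zeta(t)$, $b=\ell(z)$ and $\Delta=z-Z_V\ge0$. Then $Z_V^d\le z^de^{-d\Delta}$.

If $\Delta$ exceeds a fixed small constant, the bound $\mathcal H\le2Z_V^d$ suffices, since $J_d(b)\ge c/\sqrt d$. So assume that $\Delta$ is small. Lemma IV.1 gives
$$1-s=O(\Delta),\qquad\mathbb E(U-z)=O(\Delta),\qquad\mathbb E(U-z)^2=O(\Delta).$$

Let $\epsilon=\pm1$ be the sign of $P(1|Y)-P(2|Y)$, with ties broken arbitrarily. Let $\nu:=\sqrt{V_1V_2}/Z_V$. This distribution has density $U/(sZ_V)$ with respect to $P_Y$. On its support, the posterior log-odds are $L=\epsilon(b+\xi)$, where $\xi:=\ell(U)-b$. We claim that
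$$\mathbb E_\nu\xi=O(\Delta),\qquad\mathbb E_\nu\xi^2=O(\Delta),\qquad(\mathbb E_\nu\epsilon)^2=O(\Delta).\tag{9}$$

For $j=1,2$, the function $r\mapsto r(\ell(r)-b)^j$ is bounded on $[0,1]$, is smooth near $z$, and vanishes at $z$. It therefore equals a bounded multiple of $r-z$ plus $O((r-z)^2)$. This proves the first two estimates. For the third, note that
$$\mathbb E\big[\epsilon\sqrt{1-U^2}\big]=\pi_1-\pi_2=O(\sqrt\Delta).$$
Since $\mathbb E|U-z|=O(\sqrt\Delta)$, we get $\mathbb E\epsilon=O(\sqrt\Delta)$, and then $\mathbb E[\epsilon U]=O(\sqrt\Delta)$. This proves (9).

Let $\chi(\omega):=|\mathbb E_\nu e^{i\omega L}|^2$. By (2),
$$\mathcal H(V_1^d,V_2^d)\le Z_V^d\int\chi^{d/2}\kappa .$$
With primes denoting an independent copy, $\chi=\mathbb E_\nu\cos(A+B)$, where
$$A=b\omega(\epsilon-\epsilon'),\qquad B=\omega(\epsilon\xi-\epsilon'\xi').$$
Put $\varsigma=|\sin b\omega|$. Both $|\sin A|$ and $-\cos A$ are at most $2\varsigma$. Both $1-\cos B$ and $|\sin B-B|$ are at most $B^2/2$. Hence
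$$\cos(A+B)\le\cos A-B\sin A+2\varsigma B^2 .$$
The expectations of the terms on the right satisfy
$$\mathbb E_\nu\cos A=1-\varsigma^2+\varsigma^2(\mathbb E_\nu\epsilon)^2,\qquad \mathbb E_\nu B^2\le2\omega^2\,\mathbb E_\nu\xi^2,$$
$$\mathbb E_\nu[B\sin A]=\omega\sin(2b\omega)\big(\mathbb E_\nu\xi-\mathbb E_\nu\epsilon\;\mathbb E_\nu[\epsilon\xi]\big).$$
By (9), we obtain $\chi\le1-\varsigma^2+\beta\Delta\varsigma$, where $\beta:=K(1+\omega^2)$. Therefore
$$\chi^{d/2}-|\cos b\omega|^d\le\tfrac d2\,\beta\Delta\varsigma\,\chi^{d/2-1}.$$

Where $\varsigma\le2\beta\Delta$, the right side is at most $d\beta^2\Delta^2$. Elsewhere, $\chi\le e^{-\varsigma^2/2}$, and the integral of $\varsigma e^{-(d-2)\varsigma^2/4}$ over one period is $O(1/d)$. Since $\kappa$ decays exponentially,
$$\int\chi^{d/2}\kappa\le J_d(b)+K(\Delta+d\Delta^2).$$
For large $d$ we have $K\le dJ_d(b)/2$, so the right side is at most $J_d(b)e^{d\Delta}$. Multiplying by $Z_V^d\le z^de^{-d\Delta}$ completes the proof. ∎

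### B. General Channels

Suppose that $k-1<N_1\le N_d\le k$. The second view then adds less than one to $N_1$. This forces the existence of $k-O(1)$ inputs whose total overlap is bounded by an absolute constant.

If these inputs could be extended to $k+1$ well-separated inputs, we would have $N_d>k$. Hence the input alphabet splits into at most $k$ cells of squared Hellinger diameter $O(1/d)$. Inside such a cell, information grows linearly with the number of views, up to $d$ views. So only $O(\gamma/d)$ of $N_1$ comes from distinctions within cells. Keeping one input per cell gives Theorems III.2 and III.3.

For the exact minimum, even this small loss must be recovered. We show that information inside the cells raises $N_d$ by more than it can cost, and that spreading the noise over several pairs of cells also raises $N_d$. Lemma IV.2 handles the one noisy pair that remains.

## V. An Asymmetric Channel for an Odd Number of Views

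With an odd number of views, the two inputs of a BSC never tie. An asymmetry of order $1/d$ restores ties, while changing the Bhattacharyya parameter by only $O(1/d^2)$.

**Lemma V.1.** *For all large odd $d$, there is a channel $V$ with two inputs and two outputs, depending on $d$, such that $N_1(V)=2-\gamma$ and*
$$2-N_d(V)\ge(\Lambda-o(1))Z^d/\sqrt d .$$
*In contrast, along odd $d$,*
$$2-N_d(\mathrm{BSC}(p))\le(\Lambda'+o(1))Z^d/\sqrt d,\qquad\Lambda':=\frac{\sqrt{2\pi}}a\sum_{j\in\mathbb Z}(-1)^j\kappa\Big(\frac{j\pi}a\Big)<\Lambda .$$

*Proof.* For $b>0$ and $|r|<1$, define a channel with outputs $\pm$ by
$$V_1(\pm)=c_\pm e^{b(r\pm1)/2},\qquad V_2(\pm)=c_\pm e^{-b(r\pm1)/2},\qquad c_\pm:=\frac{\sinh(b(1\mp r)/2)}{\sinh b}.$$
Both rows sum to one, and $(b,r)=(a,0)$ gives $\mathrm{BSC}(p)$. Near this point, the capacity is a smooth function with positive derivative in $b$. It is even in $r$, because changing the sign of $r$ swaps the inputs and swaps the outputs. By the implicit function theorem, some $b=a+O(r^2)$ keeps the capacity fixed.

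Take $r=1/d$. Then $c_+c_-=Z^2/4+O(d^{-2})$ and $c_+/c_-\to1$. Let
$$f(L):=\int e^{i\omega L}\kappa(\omega)\,d\omega=2\cosh(L/2)\,h_b\Big(\frac1{1+e^L}\Big)>0 .$$
An output with $n=(d-1)/2+j$ plus signs has log-likelihood ratio $2bj$. Thus
$$\mathcal H(V_1^d,V_2^d)=\sum_{n=0}^d\binom dn c_+^nc_-^{d-n}f(2bj).$$
For each fixed $j$, the summand is asymptotic to $\sqrt{2/(\pi d)}\,Z^df(2aj)$. Poisson summation gives $\sqrt{2/\pi}\sum_jf(2aj)=\Lambda$. All summands are positive, so
$$\mathcal H(V_1^d,V_2^d)\ge(\Lambda-o(1))Z^d/\sqrt d.$$

The two optimal $d$-view weights are at most $1$. Their sum $N_d(V)$ tends to $2$ by (3), so both tend to $1$. By (1), $2-N_d(V)\ge(1-o(1))\mathcal H(V_1^d,V_2^d)$, which proves the first claim.

For the BSC, unit weights show that $2-N_d$ is at most the right side of (7). Split that integral into intervals of length $\pi/a$, as in (8). For odd $d$, their signs alternate, which gives $\Lambda'$. ∎

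Poisson summation also gives $\Lambda'=\sqrt{2/\pi}\sum_jf((2j+1)a)$. Hence $\Lambda/\Lambda'\to\infty$ as $p\to0$.

## VI. Proofs

Throughout this section, $u$ denotes optimal single-view weights, and $X\sim u/N_1$ unless stated otherwise. For a set $A$ of inputs, write $u_A=\sum_{x\in A}u_x$.

### A. Channels That Gain Little From a Second View

**Lemma VI.1.** *Let $W$ be any DMC and $\delta:=N_2-N_1$. There is a set $S$ of inputs, possibly empty, such that*
$$\big||S|-N_1\big|\le1000\,\delta,\qquad\mathcal H\big((W_x)_{x\in S}\big)\le1000\,\delta,$$
*and $Z_{xx'}\le2/3$ for distinct $x,x'\in S$.*

*Proof.* Discard inputs and outputs of probability zero. Let $V_y$ be the law of $Y_2$ given $Y_1=y$, and put
$$\delta_x:=\sum_yW_x(y)D(W_x\|V_y).$$
By (5), $\sum_xu_x\delta_x=N_1I(X;Y_2|Y_1)\le\delta$.

*Step 1: classes of inputs.* Let $B_x:=\{y:\mathrm{TV}(W_x,V_y)\le1/8\}$. Pinsker's inequality gives $W_x(B_x^c)\le32\delta_x$. Call $x$ good if $\delta_x\le1/256$. The other inputs have total weight at most $256\delta$.

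Let $x,x'$ be good. If $B_x$ meets $B_{x'}$, then $\mathrm{TV}(W_x,W_{x'})\le1/4$. Otherwise $\mathrm{TV}(W_x,W_{x'})\ge3/4$. By the triangle inequality, the first alternative defines an equivalence relation on the good inputs. For a class $A$, put $B_A:=\bigcup_{x\in A}B_x$. These sets are disjoint. Treating good and other inputs separately, we get
$$N_1\sum_A\mathbb P[X\notin A,\ Y\in B_A]\le\sum_x256\,u_x\delta_x\le256\delta.\tag{10}$$

*Step 2: information within a class.* Let $i_A:=I(X;Y\mid X\in A)$. Within a class we have $Z_{xx'}\ge3/4$. By (4),
$$I(X;Y_2\mid Y_1,X\in A)=i_A-I(Y_1;Y_2\mid X\in A)\ge i_A/2.$$
The class is a function of $X$, so the chain rule gives $\sum_Au_Ai_A\le2\delta$.

*Step 3: uncertainty about the class.* Let $h_A:=\mathbb E[-\log P(A|Y)\mid X\in A]$. For $x\in A$, put $q=W_x(B_A)\ge7/8$ and $v=V_y(B_A)$. By data processing,
$$D(W_x\|V_y)\ge q\log\frac qv+(1-q)\log\frac{1-q}{1-v}\ge q\log\frac1v-(1-q)-\frac{1-v}{e}\ge\frac12\log\frac1v-(1-q).$$
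Since $1-q\le32\delta_x$, it follows that
$$\sum_yW_x(y)\log\frac1{V_y(B_A)}\le66\delta_x.$$

Next, let $\alpha=P(A|y)$ and $\beta=\mathbb P[X\notin A,Y_2\in B_A\mid Y_1=y]$. Then $v\le\alpha+\beta$, so
$$\alpha\log(1/\alpha)\le\alpha\log(1/v)+\beta.$$
Multiply by $N_1P(y)$ and sum over $y$ and $A$. With (10), this gives $\sum_Au_Ah_A\le322\delta$.

*Step 4: each class has weight near zero or one.* Average the condition $D(W_x\|P_Y)=\log N_1$ over $x\in A$. The result is $\log u_A=i_A-h_A$. Therefore
$$\sum_Au_A|\log u_A|\le324\delta.$$
Call $A$ heavy if $u_A\ge1/2$. In all cases, $|u_A-\mathbf 1\{A\text{ is heavy}\}|\le2u_A|\log u_A|$. So the number of heavy classes differs from $N_1$ by at most $648\delta+256\delta$.

From each heavy class $A$, choose an input $x$ with $-\sum_yW_x(y)\log P(A|y)\le h_A$. Let $S$ be the set of chosen inputs. Since $\sum_AP(A|y)\le1$, Gibbs' inequality gives
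$$\mathcal H\big((W_x)_{x\in S}\big)\le\sum_{A\text{ heavy}}h_A\le644\delta.$$
Finally, $\mathrm{TV}\ge3/4$ implies $Z_{xx'}\le\sqrt7/4<2/3$. ∎

The next lemma converts an entropy bound into a bound on overlaps, with no dependence on $|S|$.

**Lemma VI.2.** *If $h=\mathcal H((W_x)_{x\in S})$, then $\|S\|\le K\max\{1,h\}\,\zeta(h)$. If a set $T$ of inputs has at most $n$ elements outside $S$, then*
$$\|T\|^2\le\|S\|^2+2n(1+\|S\|)+n^2.$$

*Proof.* Let $M$ be the matrix with entries $\sqrt{W_x(y)}$, $x\in S$. Then $\|S\|$ is the Frobenius norm of the off-diagonal part of $MM^{\mathsf T}$. Let $q(x|y)$ be the posterior under the uniform prior on $S$.

Fix $\tau\in(0,1/2]$. Write $M=M_0+M_1+M_2$, where the three matrices keep the entries with $q>1/2$, with $q\le\tau$, and with $\tau<q\le1/2$, respectively. Since $h=\sum_{x,y}W_x(y)\log(1/q(x|y))$,
$$\|M_1\|_F^2\le h/\log(1/\tau),\qquad\|M_1+M_2\|_F^2\le2h .$$

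Each column of $M_0$ has at most one nonzero entry. Hence $M_0M_0^{\mathsf T}$ is diagonal and $\|M_0\|_{\rm op}\le1$. That entry is at most $\tau^{-1/2}$ times any nonzero entry of $M_2$ in the same column. So the entries of $M_0M_2^{\mathsf T}$ sum to at most $2h/\sqrt\tau$. Altogether,
$$\|S\|\le2\sqrt{h/\log(1/\tau)}+4h/\sqrt\tau+2h .$$
For $h>0$, take $\tau=\frac12\min\{1,\sqrt h\}$ and use (6). The case $h=0$ is immediate.

For the second claim, note that every input $x'$ satisfies
$$\sum_{x\in S}Z_{xx'}^2=\big\|M\sqrt{W_{x'}}\big\|_2^2\le\|MM^{\mathsf T}\|_{\rm op}\le1+\|S\| .\qquad∎$$

### B. Reduction to at Most $k$ Cells

**Proposition VI.1.** *There are absolute constants $d_*\ge3$ and $K_0$ with the following property. If $d\ge d_*$ and $k-1<N_1\le N_d\le k$, then the support of $u$ has a partition into $m\le k$ nonempty cells $A_1,\dots,A_m$ such that:*

1. *$1-Z_{xx'}\le K_0/d$ whenever $x,x'$ lie in the same cell;*
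2. *$\sigma:=\sum_iu_{A_i}I(X;Y\mid X\in A_i)\le K_0(N_d-N_1)/d$;*
3. *if $m=k$, then $N_d\ge k-1/4$.*

*Proof.* Apply Lemma VI.1, where now $\delta\le1$. It gives a set $S$ with $|S|\ge k-1001$. By Lemma VI.2, there is an absolute $K_1\ge1$ such that $\|T'\|^2\le K_1$ for every $T'$ with at most $1002$ elements outside $S$.

Put $\lambda:=(4K_1)^{-1/(d-2)}$. For large enough $d_*$, we have $\lambda\ge2/3$. Extend $S$ to a maximal set $T$ of inputs whose pairwise Bhattacharyya parameters are at most $\lambda$. Choose $T'\subseteq T$ of size $\min\{|T|,k+1\}$, containing as much of $S$ as possible. By (3),
$$N_d\ge|T'|-K_1\lambda^{d-2}=|T'|-\tfrac14 .$$
Hence $|T|\le k$ and $N_d\ge|T|-1/4$.

By maximality, every input $x$ can be assigned to some $x_0\in T$ with $Z_{xx_0}>\lambda$. This defines the cells and proves item 3. The triangle inequality for the Hellinger distance gives $1-Z_{xx'}\le4(1-\lambda)=O(1/d)$ within a cell. This is item 1.

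Fix a cell $A$ and put $I_j:=I(X;Y^j\mid X\in A)$. By (4) and item 1, for $0\le j<d$,
$$I_{j+1}-I_j=I_1-I(Y^j;Y_{j+1}\mid X\in A)\ge I_1-\frac Kd\,I_d .$$
Summing gives $I_d\ge dI_1/(1+K)$. So $I_d-I_1\ge c\,d\,I_1$ when $d_*$ is large enough. Multiply by $u_A$ and sum over the cells. The chain rule and (5) give
$$c\,d\,\sigma\le N_1I(X;Y^d|Y_1)\le N_d-N_1,$$
which is item 2. ∎

A *transversal* is a tuple $r=(r_1,\dots,r_m)$ with $r_i\in A_i$. Let $\Phi^r_d$ be the functional in (1) for these $m$ inputs. Let $R$ be a random transversal with independent entries $R_i\sim P_X(\cdot|A_i)$.

Given positive weights $v=(v_1,\dots,v_m)$, draw an index $J\sim v/|v|$ independently of $R$, and transmit $R_J$. Set $\mathcal I(v):=|v|\,I(R;Y_1)$. Let $w_i:=u_{A_i}$. The identity
$$I(R_J;Y^d)=I(J;Y^d|R)+I(R;Y^d)$$
gives
$$N_d\ge\mathbb E\,\Phi_d^R(v)+\mathcal I(v),\qquad N_1=\mathbb E\,\Phi_1^R(w)+\mathcal I(w).\tag{11}$$
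Also $\mathcal I(w)\le\sigma$, because $I(R;Y_1)\le I(R;Y_1|J)$. In particular, some transversal $r$ satisfies
$$m\ge N_1(r)\ge N_1-\sigma.\tag{12}$$

### C. Bounds for Every Number of Views

*Proof of Theorem III.3.* Lemma VI.1 gives $\operatorname{dist}(N_1,\mathbb Z)\le1000(N_2-N_1)$, which is the last assertion. It also proves the lower bound when $d<d_*$ or $\theta\ge1/2$. The lower bound is trivial if $N_d>k$.

In the remaining case, apply Proposition VI.1. If $m\le k-1$, then (12) gives $\theta\le\sigma\le K_0(N_d-N_1)/d$. If $m=k$, then $N_d-N_1\ge\gamma-1/4\ge\gamma/2$.

For the upper bound, use $W^\star$. Its gain $N_d-N_1$ is at most $\gamma$. The gain is also at most $(1+\theta)^d-1$, which is at most $2d\theta$ when $d\theta\le1$. ∎

*Proof of Theorem III.2.* We may assume $N_d<k$. For $d=1$, we have $\gamma=g(Z)\le2Z$.

Let $2\le d<d_*$. If $\gamma\ge1/2000$, then $Z^d$ is bounded below by an absolute constant, and the claim is trivial. Otherwise, Lemma VI.1 applies with $\delta\le\gamma$ and gives $|S|=k$. Lemma VI.2 and (6) give $\|S\|\le KZ$. By (3),
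$$k-N_d\le\|S\|^d\le K^{d_*}Z^d.$$

Now let $d\ge d_*$, and put $t:=\gamma(1+K_0/d)$. By (6), $\zeta(t)^d\le e^{2K_0}Z^d$. So it suffices to show that $k-N_d\le K\zeta(t)^d$. This is trivial if $t\ge1$.

If $t<1$, then (12) gives a transversal $r$ with $N_1(r)\ge k-t$, so $r$ has $k$ elements. By subadditivity, each pair in $r$ has $N_1\ge2-t$. By Lemma IV.1, each pair has Bhattacharyya parameter at most $\zeta(t)$.

The optimal single-view weights $v$ of $r$ satisfy
$$v_i\le1,\qquad\sum_i(1-v_i)\le t,\qquad\mathcal H\big((v_iW_{r_i})_i\big)\le t.$$
The inputs with $v_i\ge1/2$ thus form a set $S'$ with $\mathcal H((W_x)_{x\in S'})\le2t$. This set omits at most one element of $r$, and omits none if $t\le1/2$. In either case, Lemma VI.2 and (6) give $\|r\|\le K\zeta(t)$. By (3),
$$k-N_d\le\zeta(t)^{d-2}\|r\|^2\le K\zeta(t)^d .\qquad∎$$

### D. The Exact Minimum

The best weights for one view and for $d$ views differ. We therefore need to compare $\mathcal I$ at two weight vectors.

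**Lemma VI.3.** *If $0<\lambda\le v_i/w_i\le1/\lambda$ for all $i$, then $\mathcal I(v)\ge\frac12\lambda^3\,\mathcal I(w)$.*

*Proof.* For $q>0$ and $x\ge-q$, let
$$\varphi(q,x):=(q+x)\log(1+x/q)-x=x^2\int_0^1\frac{1-s}{q+sx}\,ds .$$
This function is convex in $x$ and nonincreasing in $q$. Put $\bar W_i=\mathbb EW_{R_i}$, and define
$$q_v=\sum_iv_i\bar W_i,\qquad x_v=\sum_iv_i(W_{R_i}-\bar W_i).$$
Then $\mathcal I(v)=\sum_y\mathbb E\,\varphi(q_v(y),x_v(y))$.

The summands of $x_v$ are independent and have mean zero. By convexity, shrinking their coefficients one at a time from $v_i$ to $\lambda w_i$ cannot increase the expectation. Since also $q_v\le q_w/\lambda$,
$$\mathcal I(v)\ge\sum_y\mathbb E\,\varphi\big(q_w(y)/\lambda,\ \lambda x_w(y)\big).$$
For $x\ge0$, the integral formula gives $\varphi(q/\lambda,\lambda x)\ge\lambda^3\varphi(q,x)$. For $-q\le x<0$, it gives $\varphi(q/\lambda,\lambda x)\ge\lambda^3x^2/(2q)$ and $\varphi(q,x)\le x^2/q$. The claim follows. ∎

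**Proposition VI.2.** *For all $d$ larger than a threshold depending only on $C$, every DMC of capacity $C$ satisfies*
$$N_d\ge M_d:=k-2+2e^{-\Gamma_d(\gamma)/2}.$$

*Proof.* Here all constants, thresholds and $o(1)$ terms depend on $C$ only. We may assume $N_d\le k$ and apply Proposition VI.1.

*Step 1: all transversals are alike.* For large $d$, (11) gives
$$\sum_iw_i(1-\log w_i)\ge N_1-\sigma\ge k-1+\theta/2.$$
Each summand is at most $1$. So $m=k$, and $w_0\le w_i\le k$ for some constant $w_0\in(0,1]$. For a transversal $r$, put
$$t_r:=N_1-\Phi_1^r(w),\qquad\gamma_{ij}(r):=2-N_1(\{r_i,r_j\}).$$
By (11), $\mathbb Et_R=\mathcal I(w)=O(1/d)$.

Fix $\eta>0$ so small that $[\gamma-2\eta,\gamma+\eta]\subset(0,1)$ and $\zeta(3\eta/w_0)\le Z/2$. Rows in the same cell are at total variation distance $O(d^{-1/2})$. By [16], changing a joint law by $\varepsilon\le1$ in $\ell^1$ changes the conditional entropy of a $k$-valued variable by at most $4\varepsilon\log k+2h_b(\varepsilon)$. This bound does not depend on the output alphabet. Hence, for large $d$, every transversal has $|t_r|\le\eta$, and each $\gamma_{ij}(r)$ varies by at most $\eta$ as $r$ varies.

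Suppose that some transversal has $\gamma_{ij}\le\gamma-\eta$ for all pairs. Then (3) and Lemma IV.1 give $N_d\ge k-k^2\zeta(\gamma-\eta)^d$. This exceeds $M_d$ for large $d$, since $k-M_d\sim\Lambda Z^d/\sqrt d$. After relabeling the cells, we may therefore assume that $\gamma_{12}(r)\ge\gamma-2\eta$ for all $r$.

*Step 2: a bound for each transversal.* Fix $r$. Let $\gamma'$ be the largest $\gamma_{ij}$ over pairs other than $\{1,2\}$, with $\gamma'=0$ if $k=2$.

Apply the grouping rule to $\Phi_1^r(w)$, with inputs $1,2$ in one group and the others as singletons. For any pair $\{i,j\}\ne\{1,2\}$, monotonicity shows that the term for the group sums is at least $w_0\mathcal H(W_{r_i},W_{r_j})$. By (1), this is at least $w_0\gamma_{ij}$. Thus $\Phi_1^r(w)\le k-\gamma_{12}-w_0\gamma'$, that is,
$$\gamma_{12}+w_0\gamma'\le\gamma+t_r.\tag{13}$$
In particular, $\gamma'\le3\eta/w_0$. By Lemma IV.1 and (6), the sum of $\mathcal H(W_{r_i}^d,W_{r_j}^d)$ over the pairs other than $\{1,2\}$ is at most
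$$k^2\zeta(\gamma')^d\le2k^2\gamma'(Z/2)^{d-2}.\tag{14}$$

Let $t^+=\max\{t_r,0\}$. By (8), on $[\gamma-2\eta,\gamma+\eta]$ we have $(\log\Gamma_d)'\ge1$ for large $d$, and $\Gamma_d'=o(1)$. So (13) gives
$$\Gamma_d(\gamma+t^+)-\Gamma_d(\gamma_{12})\ge\Gamma_d(\gamma)\big(1-e^{-w_0\gamma'}\big)\ge\tfrac12w_0\gamma'\,\Gamma_d(\gamma).$$
For large $d$, this is at least twice the right side of (14).

Take $v=(v_0,v_0,1,\dots,1)$, where $v_0:=e^{-\Gamma_d(\gamma)/2}\in[1/2,1]$. The pairwise bound on $\mathcal H$ and Lemma IV.2 give
$$\mathcal H\big((v_iW_{r_i}^d)_i\big)\le v_0\Gamma_d(\gamma_{12})+k^2\zeta(\gamma')^d\le v_0\Gamma_d(\gamma+t^+)\le v_0\Gamma_d(\gamma)+o(1)\,t^+ .$$
Also $\sum_iv_i(1-\log v_i)=M_d+v_0\Gamma_d(\gamma)$. Therefore
$$\Phi_d^r(v)\ge M_d-o(1)\max\{t_r,0\}\qquad\text{for every transversal }r.\tag{15}$$

*Step 3: averaging.* If some transversal has $t_r\le0$, then (15) proves the proposition. Otherwise $\mathbb E\max\{t_R,0\}=\mathcal I(w)$. The ratios $v_i/w_i$ are bounded above and below by positive constants, so Lemma VI.3 gives $\mathcal I(v)\ge c\,\mathcal I(w)$. By (11) and (15),
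$$N_d\ge M_d-o(1)\,\mathcal I(w)+c\,\mathcal I(w)\ge M_d$$
for large $d$. ∎

*Proof of Theorem III.1.* For even $d$, (7) shows that the $d$-view BSC with uniform input has equivocation $\Gamma_d(\gamma)/2$. Hence $N_d(W^\star)=M_d$, and Proposition VI.2 proves item 1.

For both parities, Proposition VI.2 and (8) give
$$k-\underline N_d(C)\le k-M_d=(\Lambda+o(1))Z^d/\sqrt d.$$
For even $d$, the channel $W^\star$ attains this bound. For odd $d$, add $k-2$ noiseless symbols to the channel of Lemma V.1. The resulting channel has capacity $C$ and attains the bound asymptotically. This proves item 3. Item 2 follows from the second part of Lemma V.1, since $\Lambda'<\Lambda$. ∎

## VII. Conclusion and Future Work

We determined what single-view capacity alone guarantees about a large number of views of a DMC. For non-integer $e^C$, the guaranteed limit is $\log\lceil e^C\rceil$. For large even $d$, a worst channel puts all its noise into one BSC. For large odd $d$, a small asymmetry makes that channel worse.

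We have not determined the exact minimum for small $d$, where our bounds involve unoptimized absolute constants. We conjecture that $W^\star$ is a minimizer for every even $d$. The case $d=2$ would give the sharp form of the two-view inequality in Theorem III.3. For odd $d$, we know the worst-case gap only asymptotically, and identifying an exact minimizer remains open.
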